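\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\row}[1]{\mathbf{row}(#1)}
\newcommand{\myker}[1]{\mathbf{ker}(#1)}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}[section]

\title{\Large\bf A short convergence proof for the kernel-augmented\\ Kaczmarz method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kaczmarz method slows down on nearly singular linear systems. Ke and Luo showed that one extra correction per sweep, taken in an approximate kernel, restores a uniform linear rate. Their proof uses the Xu--Zikatanov identity, an auxiliary space lemma and a perturbation analysis of row spaces. We give a direct proof of about half a page, which reads the two orthogonal components of the error from two disjoint groups of steps. The resulting bound is stronger, has no perturbation term, and holds for every relaxation parameter in $(0,2)$. One constant in the original statement is affected by a dropped factor $1/2$. We recover the corrected statement in full. We also recover the printed one for each fixed or optimally chosen relaxation parameter and all sufficiently small perturbations, and we show by an example that it is false without such a restriction.
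\end{abstract}

\section{Introduction}

The Kaczmarz method \cite{Kaczmarz} solves a consistent system $Ax=b$, $A\in\R^{m\times n}$, by visiting the equations in turn. With a relaxation parameter $\omega\in(0,2)$, one sweep consists of the updates
\begin{equation}\label{eq:kacz}
x\leftarrow x+\omega\,\frac{b_i-A_{(i)}x}{\nm{A_{(i)}}^2}\,A_{(i)}^\top,\qquad i=1,\dots,m,
\end{equation}
where $A_{(i)}$ is the $i$-th row of $A$.

A sweep multiplies the error by a product of relaxed projections. A classical way to estimate such a product is to add up the decrease of the squared error over the steps; see Bramble, Pasciak, Wang and Xu \cite{BPWX} and Xu \cite{Xu92}. Oswald \cite{Oswald} combined this energy identity with a logarithmic bound for the triangular part of a Gram matrix, and Oswald and Zhou \cite{OZ15,OZ17} obtained in this way a rate for \eqref{eq:kacz}. Yu and Diakonikolas \cite{YD} recently sharpened the rate for $\omega=1$. The exact norm of the product is described by the Xu--Zikatanov identity \cite{XZ}.

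\subsection{Motivation}

These rates deteriorate with the smallest nonzero singular value. They give no uniform information about a family of consistent systems
\begin{equation}\label{eq:sys}
A(\epsilon)x=b
\end{equation}
whose rank drops at $\epsilon=0$. For symmetric problems, the known remedy is to let the correction spaces resolve the limiting kernel \cite{Schoberl,LWXZ}. Ke and Luo \cite{KL} carried this idea over to \eqref{eq:sys} and introduced the \emph{kernel-augmented Kaczmarz} (KaK) method. Their main result \cite[Theorem 4.1]{KL} is an explicit contraction estimate that stays uniform as $\epsilon\to0+$.

Their proof lifts the iteration to a product space and applies the Xu--Zikatanov identity. It bounds the blocks of the lifted operator with estimates from \cite{OZ15}, and it returns to the row space through an auxiliary space lemma. A cross term is then controlled by perturbation, and an eigenvalue by canonical angles. We know of no other proof. Our aim is to obtain the estimate, with its constants, directly from the iteration.

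\subsection{Main contributions}

\begin{itemize}
\item We prove a contraction estimate for KaK (Theorem \ref{thm:main}) from Pythagoras' theorem, the Cauchy--Schwarz inequality and one short induction. The rows come in two blocks, and the steps of the first block leave the kernel component of the error unchanged. So the first block controls one component, the remaining steps control the other, and the two estimates simply add. The argument concerns a single matrix and makes no comparison with $A(0)$.

\item We deduce \cite[Theorem 4.1]{KL} by weakening our constant (Corollary \ref{coro:KL}). That theorem involves a number $\sigma_0(\epsilon)$ which is meant to be a lower bound for an eigenvalue, but a factor $1/2$ is lost in its derivation. We prove the theorem with \emph{any} valid lower bound, including the eigenvalue itself. We also prove it with the printed $\sigma_0(\epsilon)$ when the perturbation is small relative to $\omega$. Without such a condition the printed formula is false (Appendix \ref{app}).

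\item We check that the coordinate descent and accelerated versions of KaK inherit the better constant and the full range $0<\omega<2$.
\end{itemize}

The method and the approximate kernel are due to Ke and Luo. The energy identity, the triangular estimate and our treatment of the first block are the classical argument of \cite{BPWX,Oswald,OZ17}; compare also \cite[Lemma 1]{YD}. What we add is the division of the steps into two groups, which accounts for the kernel correction with no loss in the constant.

\subsection{Outline}

Section \ref{sec:pre} fixes notation and proves the triangular estimate. Section \ref{sec:nsp} recalls the setting of \cite{KL}. The main theorem is proved in Section \ref{sec:kak}. Section \ref{sec:cd} treats the dual methods, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $\dual{\cdot,\cdot}$ for the Euclidean inner product and $\nm{\cdot}$ for the Euclidean and spectral norms. The row space and kernel of a matrix $C$ are $\row{C}$ and $\myker{C}$. If $C$ maps a subspace $V$ into itself, $\nm{C}_{V\to V}$ is the norm of its restriction to $V$. The smallest nonzero eigenvalue of a positive semidefinite matrix is denoted by $\lambda^+_{\min}$. For positive definite $M$ we put $\nm{y}_M^2=\dual{My,y}$.

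\subsection{Triangular truncation}

The following estimate and its bisection proof go back to Oswald \cite{Oswald}. We include the proof to keep the paper self-contained.

\begin{lem}\label{lem:tri}
Let $G$ be a symmetric matrix of order at most $2^\ell$, where $\ell\ge0$ is an integer, and suppose $0\preceq G\preceq\delta I$. Then its strictly lower triangular part $L$ satisfies $\nm{L}\le \ell\delta/2$.
\end{lem}

\begin{proof}
We use induction on $\ell$. A matrix of order one has $L=0$. Otherwise, partition $G$ so that its two diagonal blocks have order at most $2^{\ell-1}$, and write
\[
L=\begin{bmatrix}L_1&0\\0&L_2\end{bmatrix}+\begin{bmatrix}0&0\\G_{21}&0\end{bmatrix}.
\]
The first term has norm at most $(\ell-1)\delta/2$ by induction. The second has norm at most $\delta/2$, because $G_{21}$ is a submatrix of $G-\frac{\delta}{2}I$.
\end{proof}

\section{Nearly Singular Systems}\label{sec:nsp}

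\subsection{Definition}

We work in the setting of \cite[Section 3]{KL}.

\begin{assum}\label{assum}
The function $A:[0,\bar\epsilon]\to\R^{m\times n}$ is continuous. Its first $m_0\ge1$ rows form a block $A_0(\epsilon)$, and the other $m-m_0\geq 1$ rows form a block $A_1(\epsilon)$. There are constants $0<\eta_0\le\eta_1$ such that $\eta_0\le\nm{A_{(i)}(\epsilon)}^2\le\eta_1$ for all $i$ and $\epsilon$.
\end{assum}

\begin{Def}[Near singularity]\label{def:nsp}
Under Assumption \ref{assum}, the family $A(\epsilon)$ is \emph{nearly singular} if
\begin{itemize}
\item[(i)] $\operatorname{rank}A_0(\epsilon)<\operatorname{rank}A(\epsilon)$ for $0<\epsilon\le\bar\epsilon$;
\item[(ii)] $\operatorname{rank}A_0(\epsilon)=r_0$ is constant on $[0,\bar\epsilon]$;
\item[(iii)] $A_1(0)=\Pi A_0(0)$ for some matrix $\Pi$.
\end{itemize}
\end{Def}

Let $D_\epsilon$ be the diagonal matrix of squared row norms. The normalized matrix $Q=D_\epsilon^{-1/2}A(\epsilon)$ has unit rows $q_1^\top,\dots,q_m^\top$, and we call its two blocks $Q_0$ and $Q_1$. Set
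\[
\lambda(\epsilon):=\lambda^+_{\min}\bigl(A_0^\top(\epsilon)A_0(\epsilon)\bigr),\qquad
\delta:=\nm{Q}^2,\qquad \ell:=\lfloor\log_2(2m)\rfloor .
\]
The number $\delta$ is written $\delta_{\max}(A(\epsilon))$ in \cite{KL}. Since the rows of $Q$ are unit vectors, $1\le\delta\le m$. Also $2^\ell>m\geq 2$, so that $\ell\ge2$.

\subsection{Approximate kernel}

\begin{Def}[Approximate kernel]
Let $V:=\row{A(\epsilon)}$. The \emph{approximate kernel} is $K:=\myker{A_0(\epsilon)}\cap V$, and $R$ denotes the orthogonal projection onto $K$.
\end{Def}

Thus $K$ is the orthogonal complement of $\row{A_0(\epsilon)}$ in $V$. For $v\in V$ we have $A_0(\epsilon)Rv=0$ and $v-Rv\in\row{A_0(\epsilon)}$. The definitions of $\eta_1$ and $\lambda(\epsilon)$ therefore give
\begin{equation}\label{eq:coer}
\nm{Q_0v}^2\ge\frac1{\eta_1}\nm{A_0(\epsilon)(v-Rv)}^2\ge\frac{\lambda(\epsilon)}{\eta_1}\nm{v-Rv}^2\qquad\forall\,v\in V.
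\end{equation}

\section{Robust Convergence of the Kaczmarz Method}\label{sec:kak}

\subsection{The contraction estimate}

Let $x_{LS}\in V$ be the least-norm solution of \eqref{eq:sys}, and start from $x_0\in V$. One iteration of KaK is the sweep \eqref{eq:kacz} for $A(\epsilon)$, followed by
\[
x\leftarrow x+\omega R(x_{LS}-x).
\]
(Section \ref{sec:cd} recalls how this step is performed without knowing $x_{LS}$.) Put $P_i=q_iq_i^\top$ for $i\le m$ and $P_{m+1}=R$. The error stays in $V$ and satisfies
\[
x_{k+1}-x_{LS}=T(x_k-x_{LS}),\qquad T:=(I-\omega P_{m+1})(I-\omega P_m)\cdots(I-\omega P_1).
\]
In the notation of \cite{KL}, $T=I-B_{\rm kak}(\omega)$.

\begin{thm}\label{thm:main}
Under Assumption \ref{assum}, for every $\epsilon\in[0,\bar\epsilon]$ and every $\omega\in(0,2)$,
\begin{equation}\label{eq:main}
\nm{T}_{V\to V}^2\le1-\rho_*,\qquad
\rho_*:=\frac{4\omega(2-\omega)}{(2+\omega\ell\delta)^2}\,\min\bigl(1,\lambda(\epsilon)/\eta_1\bigr).
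\end{equation}
\end{thm}

\begin{proof}
Put $\beta=1+\omega\ell\delta/2$. Given $v\in V$, let $e_0=v$ and $e_i=(I-\omega P_i)e_{i-1}$, so that $e_{m+1}=Tv$. Divide the residuals $r_i=\dual{q_i,e_{i-1}}$ into the two vectors $r'=(r_i)_{1\le i\le m_0}$ and $r''=(r_i)_{m_0<i\le m}$. Each $P_i$ is an orthogonal projection, so $\nm{e_{i-1}}^2-\nm{e_i}^2=\omega(2-\omega)\nm{P_ie_{i-1}}^2$. Summing over $i$ gives
\begin{equation}\label{eq:energy}
\nm{v}^2-\nm{Tv}^2=\omega(2-\omega)\bigl(\nm{r'}^2+\nm{r''}^2+\nm{Re_m}^2\bigr).
\end{equation}
Summing the steps themselves gives
\begin{equation}\label{eq:tele}
v=e_{i-1}+\omega\sum_{j<i}r_jq_j,\qquad 1\le i\le m+1.
\end{equation}

For each $i\le m_0$, take the inner product of \eqref{eq:tele} with $q_i$. This yields $Q_0v=(I+\omega L)r'$, where $L$ is the strictly lower triangular part of $Q_0Q_0^\top\preceq\delta I$. By Lemma \ref{lem:tri},
\begin{equation}\label{eq:first}
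\nm{Q_0v}^2\le\beta^2\nm{r'}^2 .
\end{equation}

For $i=m+1$, apply $R$ to \eqref{eq:tele}. Since $Rq_j=0$ for $j\le m_0$, the vector $r'$ drops out, and $Rv=Re_m+\omega RQ_1^\top r''$. As $\nm{RQ_1^\top}^2\le\delta$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:second}
\nm{Rv}^2\le(1+\omega^2\delta)\bigl(\nm{r''}^2+\nm{Re_m}^2\bigr)\le\beta^2\bigl(\nm{r''}^2+\nm{Re_m}^2\bigr),
\end{equation}
where the last step uses $\beta\ge1+\omega\delta$ and $\delta\ge1$.

Add \eqref{eq:first} and \eqref{eq:second}, and use \eqref{eq:energy} and \eqref{eq:coer}:
\[
\frac{\beta^2}{\omega(2-\omega)}\bigl(\nm{v}^2-\nm{Tv}^2\bigr)
\ge\frac{\lambda(\epsilon)}{\eta_1}\nm{v-Rv}^2+\nm{Rv}^2
\ge\min\bigl(1,\lambda(\epsilon)/\eta_1\bigr)\nm{v}^2 .
\]
This is \eqref{eq:main}.
\end{proof}

\begin{rem}[Uniformity]\label{rem:unif}
Weyl's inequality states that the $j$-th largest singular values of two matrices $X,Y$ of the same size differ by at most $\nm{X-Y}$; see \cite{SS}. Under Definition \ref{def:nsp}(ii), $\sqrt{\lambda(\epsilon)}$ is the $r_0$-th singular value of $A_0(\epsilon)$. Hence
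\begin{equation}\label{eq:weyl}
\bigl|\sqrt{\lambda(\epsilon)}-\sqrt{\lambda(\epsilon')}\bigr|\le\nm{A_0(\epsilon)-A_0(\epsilon')}.
\end{equation}
So $\lambda$ is continuous and has a positive minimum on $[0,\bar\epsilon]$. Since $\delta\le m$, for each $\omega\in(0,2)$ the number $\rho_*$ is bounded away from zero on the whole interval $[0,\bar\epsilon]$.
\end{rem}

\subsection{Recovering the estimate of Ke and Luo}

Let $A(\epsilon)$ be nearly singular, and put $E_j=A_j(\epsilon)-A_j(0)$ for $j=0,1$. The constants of \cite{KL} are
\[
C_0=\frac{4\omega\bigl(2-\omega(1+\delta)\bigr)}{\bigl(2+\omega\ell\delta+2\omega\nm{D_\epsilon^{-1}A(\epsilon)}\bigr)^2},\qquad
C_1=\nm{E_1}^2+2\nm{A_1(0)}\nm{E_1}+\nm{E_0}\nm{A_1(0)}\nm{\Pi}.
\]
For $0<\omega<2/(1+\delta)$, Theorem 4.1 of \cite{KL} asserts that
\begin{equation}\label{eq:KL}
\nm{T}^2_{V\to V}\le1-\rho(\sigma),\qquad \rho(\sigma):=C_0\bigl(\min(1,\sigma/\eta_1)-C_1/\eta_0\bigr),
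\end{equation}
with $\sigma$ equal to
\[
\sigma_0(\epsilon):=\lambda(0)\cos^2\theta_1-\nm{E_0}^2 .
\]
Here $\theta_1$ is the largest canonical angle between $\row{A_0(\epsilon)}$ and $\row{A_0(0)}$.

The proof in \cite{KL} uses $\sigma_0(\epsilon)$ only through the inequality $\sigma_0(\epsilon)\le\lambda(\epsilon)$ of \cite[Lemma 3.3]{KL}. A factor $1/2$ disappears in the last display of the proof of that lemma. The lower bound established there is in fact
\[
\widetilde\sigma_0(\epsilon):=\tfrac12\lambda(0)\cos^2\theta_1-\nm{E_0}^2 .
\]
Part (i) below contains the corrected theorem. Part (ii) concerns the formula as printed.

\begin{coro}\label{coro:KL}
Let $A(\epsilon)$ be nearly singular, $\epsilon\in[0,\bar\epsilon]$ and $0<\omega<2/(1+\delta)$. Then $\rho(\sigma)\le\rho_*$, and hence \eqref{eq:KL} holds, in each of the following cases:
\begin{itemize}
\item[(i)] $\sigma\le\lambda(\epsilon)$, and in particular $\sigma=\widetilde\sigma_0(\epsilon)$;
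\item[(ii)] $\sigma=\sigma_0(\epsilon)$ and $4\nm{E_0}\le\omega\delta\sqrt{\lambda(0)}$.
\end{itemize}
The constant $C_0$ is largest at $\omega^*=2/\bigl(2+(2+\ell)\delta+2\nm{D_\epsilon^{-1}A(\epsilon)}\bigr)$, where
\[
\rho(\sigma)=\frac{\min(1,\sigma/\eta_1)-C_1/\eta_0}{1+(1+\ell)\delta+2\nm{D_\epsilon^{-1}A(\epsilon)}}.
\]
For each fixed $\omega$, and also for $\omega=\omega^*$, the condition in (ii) holds for all sufficiently small $\epsilon$.
\end{coro}

\begin{proof}
If $\sigma\le0$, then $\rho(\sigma)\le0$, so assume $\sigma>0$. Put $t=\omega\delta/2\in(0,1)$. Then $2-\omega(1+\delta)\le(1-t)(2-\omega)$. Discarding $C_1$ and $\nm{D_\epsilon^{-1}A(\epsilon)}$, we see that $\rho(\sigma)\le\rho_*$ whenever $(1-t)\sigma\le\lambda(\epsilon)$. This covers (i). The choice $\widetilde\sigma_0(\epsilon)$ is admissible because \eqref{eq:weyl} gives $\lambda(0)\le2\lambda(\epsilon)+2\nm{E_0}^2$. In case (ii), \eqref{eq:weyl} gives
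\[
\lambda(\epsilon)\ge(1-t/2)^2\lambda(0)\ge(1-t)\lambda(0)\ge(1-t)\sigma_0(\epsilon).
\]

Next, $C_0=4\omega u/(u+c\omega)^2$ with $u=2-\omega(1+\delta)$ and $c=1+(1+\ell)\delta+2\nm{D_\epsilon^{-1}A(\epsilon)}$. So $C_0\le1/c$, with equality exactly when $u=c\omega$, that is, when $\omega=\omega^*$. Finally, $1\le\delta\le m$ and $\nm{D_\epsilon^{-1}A(\epsilon)}^2\le m/\eta_0$, so $\omega^*$ is bounded away from zero. The last claim follows because $E_0\to0$ as $\epsilon\to0+$.
\end{proof}

\section{Coordinate Descent and its Acceleration}\label{sec:cd}

The proof of the main result is complete. We now show that its consequences \cite[Theorems 5.1 and 5.2]{KL} hold with $\rho_*$ and for all $\omega\in(0,2)$. As in those theorems, $A=A(\epsilon)$ is assumed to have full row rank. Put
\[
M=AA^\top,\qquad g(y)=\tfrac12\nm{A^\top y}^2+b^\top y,\qquad y^*=-M^{-1}b .
\]

\subsection{Kernel-augmented coordinate descent}

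Let $U_i$ be the $i$-th coordinate vector of $\R^m$, and let the columns of $S$ be a basis of $\myker{A_0A^\top}$. Define
\[
H_i=U_iU_i^\top/\nm{A_{(i)}}^2\quad(1\le i\le m),\qquad H_{m+1}=S(S^\top MS)^{-1}S^\top .
\]
One iteration of the method KaCD of \cite{KL} applies $y\leftarrow y-\omega H_i\nabla g(y)$ for $i=1,\dots,m+1$. Its symmetrization SymKaCD then repeats these steps in reverse order.

\begin{thm}\label{thm:cd}
Under the substitution $x=-A^\top y$, KaCD becomes KaK. An iteration of KaCD multiplies $\nm{y-y^*}_M^2$ by at most $1-\rho_*$, and an iteration of SymKaCD multiplies $\nm{y-y^*}_M$ by at most $1-\rho_*$. The latter has the form $y\mapsto y-B\nabla g(y)$, where $B$ is symmetric positive definite and
\begin{equation}\label{eq:spec}
\rho_*B^{-1}\preceq M\preceq B^{-1}.
\end{equation}
\end{thm}

\begin{proof}
The columns of $A^\top S$ are a basis of $K$, so $A^\top H_iA=P_i$ for all $i\le m+1$. Let $e=x-x_{LS}=-A^\top(y-y^*)$. Then $\nm{e}=\nm{y-y^*}_M$ and $\nabla g(y)=-Ae$, and step $i$ sends $e$ to $(I-\omega P_i)e$. The two methods thus act on $e$ as $T$ and $T^\top T$, and Theorem \ref{thm:main} gives their rates.

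SymKaCD is an affine map fixing $y^*$, so it has the stated form for some matrix $B$, and $A^\top BA=I-T^\top T$ on $V$. Now $A$ maps $V$ onto $\R^m$, and $\nm{e}^2=\dual{M^{-1}Ae,Ae}$ on $V$. Hence $B$ is symmetric and $\rho_*M^{-1}\preceq B\preceq M^{-1}$. Inverting gives \eqref{eq:spec}.
\end{proof}

\subsection{Acceleration}

Choose $\rho\in[0,\rho_*]$, $\gamma_0>0$ and $y_0,v_0\in\R^m$. The accelerated method KaACD of \cite{KL} takes the positive root $\alpha_k$ of $\alpha_k^2=\gamma_k(1+\alpha_k)$ and sets
\begin{align*}
\gamma_{k+1}&=\frac{\gamma_k+\rho\alpha_k}{1+\alpha_k},&
z_k&=\frac{y_k+\alpha_kv_k}{1+\alpha_k},\\
v_{k+1}&=\frac{\gamma_kv_k+\rho\alpha_kz_k-\alpha_kB\nabla g(z_k)}{\gamma_k+\rho\alpha_k},&
y_{k+1}&=\frac{y_k+\alpha_kv_{k+1}}{1+\alpha_k}.
\end{align*}
Given \eqref{eq:spec}, its rate follows by the standard argument of Nesterov \cite{Nesterov} and Tseng \cite{Tseng}.

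\begin{thm}
Let $\mathcal L_k=g(y_k)-g(y^*)+\frac{\gamma_k}{2}\nm{v_k-y^*}_{B^{-1}}^2$ and $x_k=-A^\top y_k$. Then $(1+\alpha_k)\mathcal L_{k+1}\le\mathcal L_k$. If $\gamma_0\ge\rho$, then for $k\ge1$,
\[
\tfrac12\nm{x_k-x_{LS}}^2\le\mathcal L_k\le\mathcal L_0\min\Bigl\{\frac{4}{\gamma_0k^2},\,(1+\sqrt\rho)^{-k}\Bigr\}.
\]
\end{thm}

\begin{proof}
Write $|\cdot|=\nm{\cdot}_{B^{-1}}$ and $h(y)=g(z_k)+\dual{\nabla g(z_k),y-z_k}$. By \eqref{eq:spec},
\[
h(y)+\tfrac\rho2|y-z_k|^2\le g(y)\le h(y)+\tfrac12|y-z_k|^2 .
\]
The point $v_{k+1}$ minimizes the quadratic $\phi(v)=\frac{\gamma_k}2|v-v_k|^2+\alpha_k\bigl(h(v)+\frac\rho2|v-z_k|^2\bigr)$. Therefore
\[
\phi(v_{k+1})+\tfrac12(1+\alpha_k)\gamma_{k+1}|v_{k+1}-y^*|^2=\phi(y^*)\le\tfrac{\gamma_k}2|v_k-y^*|^2+\alpha_kg(y^*).
\]
Since $y_{k+1}-z_k=\frac{\alpha_k}{1+\alpha_k}(v_{k+1}-v_k)$, we also have
\[
(1+\alpha_k)g(y_{k+1})\le h(y_k)+\alpha_kh(v_{k+1})+\tfrac{\gamma_k}2|v_{k+1}-v_k|^2\le g(y_k)+\phi(v_{k+1}).
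\]
Adding the last two displays gives $(1+\alpha_k)\mathcal L_{k+1}\le\mathcal L_k$.

It remains to bound $p_k=\prod_{j<k}(1+\alpha_j)$ from below. If $\gamma_0\ge\rho$, then $\alpha_k^2\ge\gamma_k\ge\rho$ for all $k$, so $p_k\ge(1+\sqrt\rho)^k$. Moreover $\gamma_kp_k$ is nondecreasing, whence
\[
\sqrt{p_{k+1}}-\sqrt{p_k}\ge\frac{\alpha_kp_k}{2\sqrt{p_{k+1}}}=\frac{\sqrt{\gamma_kp_k}}2\ge\frac{\sqrt{\gamma_0}}2
\]
and $p_k\ge\gamma_0k^2/4$. Finally, $g(y_k)-g(y^*)=\frac12\nm{x_k-x_{LS}}^2$.
\end{proof}

\section{Conclusion}\label{sec:con}

The uniform convergence of KaK follows from one energy identity, once its terms are divided into two groups. The resulting estimate holds for any division of the rows into a leading and a trailing block. Of the three conditions that define near singularity, uniformity needs only the constant rank of the leading block.

\appendix
\section{A Counterexample to the Unrestricted Printed Formula}\label{app}

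We show that the condition in Corollary \ref{coro:KL}(ii) cannot be removed. For $0\le\epsilon\le1/2$, let
\[
A_0(\epsilon)=\begin{bmatrix}\cos\epsilon&\sin\epsilon&0&0\\ \sin\epsilon&\cos\epsilon&0&0\\0&0&1&0\end{bmatrix},\qquad
A_1(\epsilon)=\begin{bmatrix}0&0&\cos(\epsilon^2)&\sin(\epsilon^2)\end{bmatrix}.
\]
This family is nearly singular, with $\eta_0=\eta_1=\lambda(0)=1$, $\theta_1=0$ and $\Pi=[0,0,1]$. All implied constants below are absolute. We have $\nm{E_0}=\sin\epsilon+1-\cos\epsilon$ and $\nm{E_1}\le\epsilon^2$. Hence $\sigma_0(\epsilon)=1+O(\epsilon^2)$, $C_1=\epsilon+O(\epsilon^2)$ and $C_0=2\omega+O(\omega^2)$, so that
\[
1-\rho(\sigma_0(\epsilon))=1-2\omega(1-\epsilon)+O(\omega\epsilon^2+\omega^2).
\]
On the other hand, the unit vector $v=[1,-1,0,0]^\top/\sqrt2\in V$ satisfies $\sum_{i=1}^5\nm{P_iv}^2=1-\sin2\epsilon$. Since $T=I-\omega\sum_iP_i+O(\omega^2)$,
\[
\nm{Tv}^2=1-2\omega(1-2\epsilon)+O(\omega\epsilon^2+\omega^2).
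\]
This exceeds $1-\rho(\sigma_0(\epsilon))$ by $2\omega\epsilon+O(\omega\epsilon^2+\omega^2)$. So there is a constant $c>0$ such that \eqref{eq:KL} with $\sigma=\sigma_0(\epsilon)$ fails for all small $\epsilon>0$ and all $0<\omega\le c\epsilon$. For small $\epsilon$, Corollary \ref{coro:KL}(ii) shows that it holds for all admissible $\omega\ge5\epsilon$. For this family, the condition is therefore sharp up to a constant factor.

\end{document}
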